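# Nonparametric Contextual Pricing under Crossing Hazards: Two Crossings Cost $T^{2/3}$, Three Cost $T^{3/4}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Contextual dynamic pricing admits regret of order $T^{2/3}$ under the Cox model, in which the hazard functions of all customers are proportional. The classical way for this model to fail is that hazards cross. We determine how much crossing a seller can afford. We assume only that demand increases with an unknown index of an i.i.d. context, and that any two hazard functions cross at most $m$ times. There is no link function, no common baseline and no smoothness. Up to logarithmic factors, the minimax regret over index classes of dimension $d$ is $d^{1/3}T^{2/3}$ for $m\in\{1,2\}$ and $T^{3/4}+d^{1/3}T^{2/3}$ for every $m\ge3$. Thus two crossings preserve the exponent of pricing without contexts, while three are as hard as infinitely many. The main step is a randomized search that finds good prices for all customer groups at once, although revenue need not be unimodal and the optimal price need not be monotone in the index.

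## 1. Introduction

A seller who sees only whether each offer is accepted must lose order $T^{2/3}$ revenue over $T$ rounds in the worst case, even when all customers share one demand curve (Kleinberg & Leighton, 2003). A central question in contextual pricing is which models keep this exponent when the curve depends on a context.

The familiar answers generate all demand curves from one unknown baseline by a known operation. The linear valuation model shifts the baseline. The Cox proportional hazards (PH) model, introduced to pricing by Choi et al. (2023), raises it to a power. In either case an observation on one customer translates into information about the others.

The hazard rate of a valuation is the price elasticity of demand divided by the price. The PH model therefore says that a customer who is less price-sensitive than another at one price is less sensitive at every price, by the same factor. Survival analysts have long studied data that contradict this through crossing hazards (e.g., Yang & Prentice, 2005). We discard the baseline altogether and restrict only the number $m$ of crossings.

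*Table 1. Regret bounds, omitting logarithmic factors.*

| Method | Model | Regret |
|---|---|---|
| Choi et al. (2023) | PH | $dT^{2/3}$ |
| Kim et al. (2025) | PH, fine price grid | $T^{2/3}+\sqrt{dT}$ |
| Gong et al. (2024) | Linear, Lipschitz noise | $d^{1/3}T^{2/3}$ |
| Xu & Wang (2026) | Linear, bounded noise, fixed $d$ | $T^{2/3}$ |
| **This work** | Nonparametric, $m=1,2$ | $d^{1/3}T^{2/3}$ (tight) |
| **This work** | Nonparametric, $3\le m\le\infty$ | $T^{3/4}+d^{1/3}T^{2/3}$ (tight) |

**Contributions.**

1. We propose the Crossing hazards Contextual Pricing (CrossCP) algorithm, whose regret is $\widetilde O(d^{1/3}T^{2/3})$ when hazards cross at most twice. Valuations may have atoms, demand may jump with the index, and the context distribution is arbitrary. To our knowledge, earlier methods give nothing better than $T^{3/4}$ in this model, even for one crossing.
2. We show that two is the exact threshold. Three crossings force regret $\Omega(T^{3/4})$ even when the index is a known scalar. We obtain matching bounds in both $T$ and $d$ for every $m\ge1$, in the worst case over index classes.

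**Outline of paper.** Section 2 reviews related work. Sections 3 and 4 define the problem and the model. Section 5 gives the algorithm, Section 6 analyzes it, and Section 7 concludes. The appendices contain an example and the remaining proofs.

## 2. Related Works

**Customer valuation model-based algorithms.** The closest works are Choi et al. (2023) and Kim et al. (2025), both built on the PH likelihood. Tullii et al. (2024), Gong et al. (2024) and Xu & Wang (2026) reach the exponent $2/3$ with additive noise, by pooling observations on a common residual scale. Our model has no such scale. For finite $m$ it neither contains nor is contained in the linear model with arbitrary noise. Xu & Wang (2022) obtain $T^{3/4}$ for that model by running EXP4 over discretized policies, and our upper bound for $m\ge3$ follows their approach.

**Searching structured matrices.** Without crossings, an optimal price can be chosen monotone in the index (Milgrom & Shannon, 1994). Row maxima of totally monotone matrices can be found with linearly many exact queries (Aggarwal et al., 1987). One crossing already destroys this monotonicity. Our search shrinks candidate sets using positive examples, an idea also found in the ListCascade of Hanneke et al. (2026). Its analysis uses an exchangeability argument in the style of Clarkson (1995).

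**Statistical tools.** Our set estimator is a minimum distance estimator in the spirit of Yatracos (1985). The lower bounds adapt the perturbed equal-revenue construction of Kleinberg & Leighton (2003) and the second moment method for mixtures (Ingster & Suslina, 2003).

## 3. Problem Setting

The pairs $(x_t,v_t)$ of context and nonnegative valuation are i.i.d., and $P$ denotes the unknown law of $x_t$. In round $t=1,\dots,T$:

1. The context $x_t$ is revealed.
2. The seller chooses a price $p_t\in[0,1]$, possibly at random.
3. The seller sees $y_t=\mathbb 1\{v_t\ge p_t\}$ and earns $p_ty_t$.

The demand curve $S(p|x)=\mathbb P(v_t\ge p\mid x_t=x)$ is nonincreasing, with $S(0|x)=1$. With $r(p,x)=pS(p|x)$, the cumulative regret is
$$R(T)=\sum_{t=1}^T\Big\{\sup_{p\in[0,1]} r(p,x_t)-r(p_t,x_t)\Big\}.$$
The horizon $T\ge3$ is known. We adopt the usual measurability conventions for suprema over classes of sets.

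## 4. Crossing Hazards Model

We suppose that
$$S(p|x)=\Psi_{g^*(x)}(p),\qquad \Psi_u\le\Psi_{u'}\ \text{ whenever } u\le u'. \tag{1}$$
The family of demand curves $(\Psi_u)_{u\in\mathbb R}$ is unknown. So is the real-valued index $g^*$, which belongs to a known class $\mathcal G$.

For $u<u'$ and $p<q$, put
$$W_{u,u'}(p,q)=\Psi_{u'}(q)\Psi_u(p)-\Psi_{u'}(p)\Psi_u(q).$$
Its sign tells whether $\Psi_{u'}/\Psi_u$ rises or falls from $p$ to $q$. We say that **hazards cross at most $m$ times** if, for all $u<u'$ and all $0\le p_0<\dots<p_n\le1$, the sequence $W_{u,u'}(p_{i-1},p_i)$ changes sign at most $m$ times, zeros being ignored. For smooth positive curves, this says that the difference of the two hazard rates $-\Psi'/\Psi$ changes sign at most $m$ times.

**Intuition.** The ratio $\Psi_{u'}/\Psi_u$ starts at one and never goes below one, so its first move is upward. With at most two crossings, it cannot then fall, rise and fall again. Now suppose that two similar customer groups each have a narrow revenue peak that the other lacks. If the peak of the weaker group lies at the lower price, the ratio shows exactly this forbidden pattern. So peaks that are hard to find must be ordered, and locating a few of them helps to locate the rest. A third crossing removes this constraint (Appendix A).

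**Optimal price revisited.** The optimal prices themselves need not be ordered. Any family (1) with valuations in $\{0,\frac12,1\}$ has at most one crossing, yet its optimal price can alternate arbitrarily often as $u$ grows. The model also places no restriction on the shape of any single demand curve.

**Connection to other models.** The PH model with any baseline has $m=0$. Let $v=h(g^*(x)+\xi)$, where $h$ is an unknown increasing bijection from $\mathbb R$ to $(0,\infty)$ and the independent noise $\xi$ has an unknown unimodal hazard rate, as log-normal noise does. Then $m\le1$. Finally, take a Cox model with a price-varying effect, with hazard $\lambda_0(p)\exp\{-b(p)x^T\beta\}$. If its demand curves are ordered, it has $m\le2$ whenever $b$ changes sign at most twice.

## 5. Proposed Algorithm

Let $d$ be the dimension of $\mathcal G$, defined in Section 6.1. Put
$$K=\lceil(T/d)^{1/3}\rceil,\qquad L=\lceil C_0\log T\rceil,\qquad N=L^{12},\qquad M=L^{41},$$
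where $C_0$ is a large absolute constant. All offers lie in $\mathcal P=\{1/K,2/K,\dots,1\}$, and $r^*(x)=\max_{p\in\mathcal P}r(p,x)$.

**Epoch-based design.** The algorithm keeps a price $\pi(x)$ and a level $\ell(x)$, which is the revenue it claims for that price. Each epoch groups contexts by level and looks for prices that raise the level by $\epsilon$ on about $w$ groups. The terms *settled* and *proposal* are defined below.

> **Algorithm 1** CrossCP
>
> Set $\pi\equiv1$, $\ell\equiv0$, $\Delta=1$. While $\Delta\ge1/K$, run an epoch:
>
> 1. For each pair of powers of two $\epsilon\in[\Delta/16,1]$ and $w\in[1,33K]$, make the following *call*.
>    - Set $\tau=\Delta/(L^3\epsilon w)$ and $\eta=1/(L^{50}Kw)$.
>    - Offer $\pi$ for $\lceil L/\tau\rceil$ rounds. The *rows* are the values $j\le1-\epsilon$ whose bin $X_j=\{x:\ell(x)=j\}$ has observed frequency at least $\tau/2$. Row $j$ has target $\theta_j=j+\epsilon$.
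>    - Run Algorithm 2 $L$ times. Keep one proposal from each of $w$ settled rows, or from all settled rows if there are fewer.
> 2. At each $x$ covered by a kept proposal, replace $(\pi(x),\ell(x))$ by the price and level of the covering proposal with the highest level.
> 3. Set $\Delta\leftarrow(1-L^{-4})\Delta$.
>
> Afterwards, always offer $\pi$. Stop whenever round $T$ is reached.

Levels lie in $[0,1]$ and are multiples of a power of two that is at least $1/(32K)$. Hence there are at most $33K$ levels. A call has at most $2/\tau$ rows, and since $K\Delta\ge1$,
$$\eta\le\epsilon\tau/L^{47}. \tag{2}$$

**Estimation of revenue shortfalls.** A *query* $(j,p)$ estimates quantiles of the shortfall $\phi(x)=\theta_j-r(p,x)$ on $X_j$. Let $\delta_h=0.95^h$, and let $H$ be the first $h$ with $\delta_h\le\epsilon/20$. The query builds sets $X_j=B_0\supseteq B_1\supseteq\dots\supseteq B_H$, where $B_h$ approximates $X_j\cap\{\phi\le\delta_h\}$.

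Phase $h=1,\dots,H$ lasts a Poisson number of rounds with mean $n_h=dL^2/(\eta\delta_h)$. It offers $p$ on $B_{h-1}$ and $\pi$ on the rest of $X_j$. Summing over the phase, define
$$\widehat V_c(E)=\frac1{n_h}\sum_t\mathbb 1\{x_t\in E\}(\theta_j-py_t-c).$$
Let $\mathcal U$ consist of the sets $B_{h-1}\cap\{g\in I\}$, where $g\in\mathcal G$ and $I$ is an open or closed upper half-line, $\emptyset$ or $\mathbb R$. With $\gamma=\delta_h/200$, choose
$$B_h\in\operatorname*{argmin}_{B\in\mathcal U}\ \max_{U\in\mathcal U}\ \max\big\{\widehat V_{\delta_h+\gamma}(B\setminus U),\ -\widehat V_{\delta_h-\gamma}(U\setminus B)\big\}. \tag{3}$$

A last phase offers $\pi$ for a Poisson number of rounds with mean $n'=dL^2M^2/\tau$. Let $\widehat P(B_h)$ be the number of its contexts in $B_h$, divided by $n'$. With $\tau_s=\tau(1-\frac{s}{2M})$, the query returns
$$D_s(j,p)=\min\big(\{1\}\cup\{\delta_h:\widehat P(B_h)\ge\tau_s\}\big),\qquad s=1,\dots,M.$$
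This sequence is nonincreasing in $s$ and takes values in a fixed set of size $H+1\le L$.

The pair $(j,p)$ is a *hit* if $D_1(j,p)=\delta_H$. It is *acceptable* if $D_S(j,p)$ at $S=M$ equals some $\delta_h\le\epsilon/4$; in particular, hits are acceptable. A row is *settled* once it has queried an acceptable price. Its *proposal* is to use price $p$ and level $j+\epsilon/2$ on that set $B_h$.

Queries run in *batches*. In a batch, every row makes at most one query, all rows share the same phases, and all other contexts are offered $\pi$. A query repeated within a call returns the stored answer.

**Price search.** Divide $\mathcal P$ into the *bands* $\mathcal P\cap(0.9^{e+1},0.9^e]$, $e\ge0$. Halve each band recursively into intervals, down to single prices. Each row holds a few intervals at each depth.

> **Algorithm 2** Descent
>
> The rows that are unsettled at the start take part until the end. Each begins by holding all nonempty bands. Put $Q=L^{14}\lceil K/w\rceil$. At each depth:
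>
> 1. Every row queries the single prices it holds and releases them.
> 2. For each interval $J$ with $n_J\ge1$ holders, query $Qn_J$ independent uniform pairs (holder, price in $J$). If fewer than $3N$ draws are hits, all holders release $J$. Otherwise split the first $3N$ hits into samples I, II and III of size $N$.
> 3. Let $Z_J$ be the set of prices in sample I of $J$. Let $Z_j$ be the union of $Z_J$ over the intervals that row $j$ still holds. Let $Z_{j,J}$ be the union of $Z_j$ and all $Z_i$ with $i$ a row in sample II of $J$. Each holder $j$ of $J$ queries all of $Z_{j,J}$.
> 4. Draw one $s$ uniformly from $\{2,\dots,M-1\}$. Let $b_{j,J}$ be the minimum of $D_s(j,\cdot)$ on $Z_J$. Let $a_{j,J}$ and $c_{j,J}$ be its minima on the parts of $Z_{j,J}$ to the left and to the right of $J$, with $\min\emptyset=\infty$.
> 5. If $\max(a_{j,J},c_{j,J})>b_{j,J}$, row $j$ keeps both halves of $J$.
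> 6. Otherwise give $j$ the *class* $(a_{j,J},c_{j,J},\lfloor\log_2\theta_j\rfloor)$ at $J$. Among the hits $(i,p)$ in sample III whose row has the same class, count those with $i\le j$ and $p$ in the left half, and those with $i\ge j$ and $p$ in the right half. Row $j$ keeps only the half with the larger count, breaking ties to the left.

Step 5 follows peaks that the sampled prices already reveal, and each row has few of these. Step 6 follows hidden peaks, which are nearly ordered within a class.

## 6. Regret Analysis

### 6.1. Assumptions

**Assumption 1** (Ordered demand). Model (1) holds with $g^*\in\mathcal G$.

**Assumption 2** (Dimension). For a known integer $1\le d\le T$, the class $\mathcal G$ induces at most $n^{2d}$ weak orderings on any $n\ge2$ contexts.

**Assumption 3** (Crossings). Hazards cross at most $m$ times.

Linear indices on $\mathbb R^d$ satisfy Assumption 2, because $\binom n2$ linear forms have at most $(2\binom n2+1)^d$ sign patterns. So does any class of at most $4^d$ functions. No bound on contexts or coefficients is needed.

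### 6.2. Regret Upper Bound for CrossCP Algorithm

**Theorem 6.1.** *Under Assumptions 1–3 with $m\le2$, Algorithm 1 satisfies*
$$\mathbb E R(T)\le C\,d^{1/3}T^{2/3}(\log T)^C$$
*for an absolute constant $C$.*

We analyze the algorithm on an infinite stream of customers, since stopping at $T$ only reduces regret. Call an event *negligible* if its probability is at most $(LT)^{O(1)}e^{-L/100}$, where the exponent does not depend on $C_0$. In a given call, a level $j$ is *promising* if $P(X_j\cap\{r^*\ge\theta_j\})\ge\tau$. The next three lemmas concern one call and are proved in Appendix B.

A bin mixes many demand curves, and mixtures need not obey Assumption 3. The first lemma ties the answers to actual members of the family.

**Lemma 6.2.** *The answers to all queries can be regarded as drawn in advance, independently of the randomization in Algorithm 2. Outside a negligible event, they satisfy the following.*

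*(a) For every query and every $h$, $\ \mathbb E[\mathbb 1_{B_h}(\phi-1.01\delta_h)_+]\le2\eta$. The set in any proposal has probability at least $\tau/4$.*

*(b) Every promising level is a row and has a hit.*

*(c) For every row $j$ with a hit and every $2\le s\le M-1$, there is $u_{j,s}\in\mathbb R$ such that $r_{j,s}(p)=p\Psi_{u_{j,s}}(p)$ satisfies, for all $p\in\mathcal P$,*
$$r_{j,s}(p)\ge\theta_j-1.02D_{s-1}(j,p),$$
$$r_{j,s}(p)\le\theta_j-0.93D_{s+1}(j,p)\quad\text{if }D_{s+1}(j,p)>\epsilon/4.$$

From now on, fix answers with these properties. Call $(j,p)$ *stable* at $s$ if $D_{s-1}(j,p)=D_{s+1}(j,p)$. Assumption 3 is used only in the next lemma.

**Lemma 6.3.** *Let $(i,p)$ and $(j,q)$ be hits with $i\le j$ and $\theta_j\le2\theta_i$. Let $z<p<q<z'$ be grid prices with $p\ge0.9q$. Suppose that both rows are stable at $s\in\{2,\dots,M-1\}$ at all four prices. Then there are no $a,c>\epsilon/4$ such that*
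$$D_s(j,z)=a\le D_s(i,z),\qquad D_s(i,z')=c\le D_s(j,z'),$$
$$\min\{D_s(j,p),D_s(i,q)\}\ge\max(a,c).$$

Exhaustive search would need $K$ batches. The third lemma saves a factor of $w$.

**Lemma 6.4.** *Outside a negligible event, a call uses at most $L^{O(1)}K/w$ batches and leaves fewer than $w/2$ promising rows unsettled.*

*Proof of Theorem 6.1.* There are at most $L^5$ epochs, each with at most $L^2$ calls. For large $C_0$, with probability at least $1-1/T$, the lemmas hold in every call and no Poisson phase exceeds twice its mean. The complement contributes at most one to the expected regret. We work on the good event.

*Claimed levels are nearly earned.* In a proposal, the claimed level exceeds the revenue by $\phi-\epsilon/2$. By Lemma 6.2(a), each proposal adds at most $2\eta$ to $\mathbb E(\ell-r(\pi,\cdot))_+$. A call keeps at most $w$ proposals, so at all times
$$\mathbb E(\ell-r(\pi,\cdot))_+\le\frac{2L^7}{L^{50}K}\le\frac1K. \tag{4}$$

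*Levels approach the optimum.* We show by induction that
$$\mathbb E(r^*-\ell)\le\Delta \tag{5}$$
initially and after every epoch. Levels never decrease, so it suffices to consider an epoch that starts with $\mathbb E(r^*-\ell)>\Delta/2$.

Some call $(\epsilon,w)$ then has at least $w$ promising levels. Suppose not. For each $\epsilon$, sort the masses $P(X_j\cap\{r^*\ge j+\epsilon\})$ in decreasing order and group the ranks dyadically. This gives
$$P(r^*-\ell\ge\epsilon)\le\sum_w w\,\frac{\Delta}{L^3\epsilon w}\le\frac\Delta{L^2\epsilon}.$$
Hence $\mathbb E(r^*-\ell)_+\le\Delta/8+\sum_\epsilon2\epsilon P(r^*-\ell\ge\epsilon)\le\Delta/8+2\Delta/L$, a contradiction.

By Lemma 6.4, that call keeps at least $w/2$ proposals. Their sets are disjoint, so $\mathbb E\ell$ increases by at least
$$\frac w2\cdot\frac\tau4\cdot\frac\epsilon2=\frac{\Delta}{16L^3}\ge\frac{\Delta}{L^4}.$$
This proves (5).

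*Cost of a batch.* Measure regret against $r^*$ for now. During an epoch, (4) and (5) bound both $\mathbb E(r^*-r(\pi,\cdot))$ and $\mathbb E(r^*-\ell)_+$ by $2\Delta$. A context that is offered a queried price has regret at most $(r^*-\ell)_++\phi$. Sum Lemma 6.2(a) over the at most $2/\tau$ rows. Given the past, a round of phase $h$ then has expected regret at most
$$4\Delta+1.01\delta_{h-1}+4\eta/\tau=O(\delta_h),$$
by (2), $\Delta\le16\epsilon$ and $\delta_h>\epsilon/22$. The phase therefore costs $O(n_h\delta_h)=O(dL^2/\eta)$. The last phase costs $O(n'\Delta)=L^{O(1)}dw$, and selecting the rows costs no more than that.

A batch thus costs $L^{O(1)}dKw$. By Lemma 6.4, a call costs $L^{O(1)}dK^2$.

After the last epoch, (4) and (5) bound the regret by $2/K$ per round. Rounding prices down to the grid loses at most $1/K$ more per round. Altogether,
$$\mathbb ER(T)\le L^{O(1)}dK^2+3T/K+1,$$
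and the choice of $K$ gives the theorem. □

### 6.3. Minimax Regret for Every Number of Crossings

For a class $\mathcal G$, consider the minimax expected regret over all instances that satisfy Assumptions 1 and 3. Let $\mathfrak R_m(T,d)$ be its supremum over all classes that satisfy Assumption 2.

**Theorem 6.5.** *There is an absolute constant $c>0$ such that the following hold.*

*(a) Under Assumptions 1 and 2 alone, regret $\widetilde O(T^{3/4}+d^{1/3}T^{2/3})$ is attainable.*

*(b) For the known scalar index $g^*(x)=x$, the minimax regret is at least $cT^{2/3}$ if $m=0$, and at least $cT^{3/4}$ if $m=3$.*

*(c) If $\log T\le d\le T$, then $\mathfrak R_1(T,d)\ge cd^{1/3}T^{2/3}$.*

*Together with Theorem 6.1, for all $1\le d\le T$,*
$$\mathfrak R_m(T,d)=\begin{cases}\widetilde\Theta(d^{1/3}T^{2/3}),&m=1,2,\\[2pt] \widetilde\Theta(T^{3/4}+d^{1/3}T^{2/3}),&3\le m\le\infty.\end{cases}$$

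The proof is in Appendix B.4. The bound for $m=0$ is due to Kleinberg & Leighton (2003), and it supplies the lower bound when $d<\log T$.

**Discussion on lower bound.** Part (b) applies to linear indices in every dimension. For them, with $d$ fixed, the regret exponent is exactly $2/3$ when $m\le2$ and exactly $3/4$ otherwise. Part (c) uses one-sparse linear indices with $4^d$ features. We do not claim that the factor $d^{1/3}$ is necessary for dense linear indices, or when $m=0$.

## 7. Concluding Remarks

The $T^{2/3}$ rate of the Cox model needs neither proportional hazards nor a baseline. In a monotone index model, it survives two crossings of the hazard functions and is lost at the third. The result is statistical: the power of the logarithm in Theorem 6.1 is large, and (3) is an exhaustive search over orderings. A practical algorithm with the same exponent remains to be found.

## A. Toy Example

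Here and in Appendix B.4, the integer $K$ is chosen afresh. For $K\ge4$, put $\kappa=1/(20K)$ and $q_k=\frac12+\frac k{2K}$. Define the cells $I_1=(0,q_1]$ and $I_k=(q_{k-1},q_k]$ for $2\le k\le K$.

Take $\rho\in[\frac15,\frac25]^K$ with $\rho_{k+1}\le\rho_k+\kappa$. Set $S(0)=1$, and $S(p)=\rho_k/q_k$ on $I_k$. This is a demand curve, because $\rho_{k+1}/\rho_k\le1+5\kappa\le q_{k+1}/q_k$. Its values on $(0,1]$ lie in $[\frac15,\frac45]$, and its best revenue on $I_k$ is $\rho_k$.

For contexts $x\in\{1,\dots,n\}$ with $n\le K$, choose arbitrary peak positions $k_x$ and let
$$\rho_k(x)=\tfrac14+\kappa\big(x+\mathbb 1\{k=k_x\}\big). \tag{6}$$
These curves are nondecreasing in $x$. Extend them to real indices by rounding to the nearest context.

For $x<x'$, the ratio of the two curves starts at one. It then equals a constant greater than one, apart from a bump on $I_{k_{x'}}$ and a dip on $I_{k_x}$. If the two cells coincide, there is only a dip.

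- If $k_{x'}\le k_x$, the moves of the ratio are at most up, down, up, which is two crossings.
- If $k_x<k_{x'}$, they are at most up, down, up, down, which is three crossings.

So three crossings allow every choice of peak positions.

## B. Proofs

We use the relative deviation inequality of Vapnik and Chervonenkis, in a form that follows at once from Boucheron et al. (2005, Theorem 5.1).

**Lemma B.1.** *Suppose that a class of events picks out at most $G$ subsets of any $2n$ points. With probability at least $1-2\delta$, the frequencies $P_n$ in $n$ i.i.d. draws satisfy, for all events $E$ in the class,*
$$\big|\sqrt{P_n(E)}-\sqrt{P(E)}\big|\le2\sqrt{\log(4G/\delta)/n}.$$

### B.1. Proof of Lemma 6.2

*Independence.* Phase lengths are Poisson, so the customers who fall in different bins form independent Poisson samples. An answer depends only on the customers in its own bin, and the phase means do not depend on the query. Each new answer therefore has a fixed law and is independent of the past and of the other answers in its batch. This is equivalent to drawing all answers in advance.

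*Concentration.* Consider a phase with mean $n$ and realized length $\nu$. The Chernoff bound gives $\mathbb P(|\sqrt\nu-\sqrt n|>y)\le2e^{-y^2}$. Take $y^2=L/100$, which also ensures $\nu\le2n$.

The events we need are $\{x\in E\}$ and $\{x\in E,\ v\ge p\}$, where $E$ is a difference of two sets in $\mathcal U$. In the last phase we need only the sets $B_h$. By Assumption 2 and $n\le(LT)^{O(1)}$, we have $\log(4G)=O(d\log n)\le dL/10$ for large $C_0$. Apply Lemma B.1 given $\nu$, with $\delta=e^{-L/100}$. Outside a negligible event, counts divided by $n$ satisfy
$$\big|\sqrt{\widehat P}-\sqrt P\big|\le\sqrt{dL/n} \tag{7}$$
for all these events, in all phases of all queries.

*The sets $B_h$.* Let $V_c(E)=\mathbb E[\mathbb 1_E(\phi-c)]$. In phase $h$, (7) implies $|\widehat P-P|\le\gamma P/3+4dL/(n_h\gamma)$. For $c\in[0,2]$, it follows that $|\widehat V_c(E)-V_c(E)|\le\gamma P(E)+\eta$. That is,
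$$V_{c+\gamma}(E)-\eta\le\widehat V_c(E)\le V_{c-\gamma}(E)+\eta. \tag{8}$$

By (1), each set $U_c=B_{h-1}\cap\{\phi\le c\}$ belongs to $\mathcal U$. By (8), the objective in (3) is at most $\eta$ at $B=U_{\delta_h}$, hence also at $B_h$. Taking $U=U_{\delta_h+2\gamma}$ and $U=U_{\delta_h-2\gamma}$ and using (8) again gives
$$\mathbb E[\mathbb 1_{B_h}(\phi-1.01\delta_h)_+]\le2\eta,\qquad \mathbb E[\mathbb 1_{B_{h-1}\setminus B_h}(0.99\delta_h-\phi)_+]\le2\eta. \tag{9}$$
The first bound also holds for $h=0$, since $\phi\le1$.

Let $F(c)=P(X_j\cap\{\phi\le c\})$. Apply Markov's inequality to (9), summing the second bound over the phases up to $h$. By (2), $200L\eta/\delta_H\le\tau/(8M)$, so
$$F(0.98\delta_h)-\frac{\tau}{8M}\le P(B_h)\le F(1.02\delta_h)+\frac\tau{8M}.$$
By (7) in the last phase, $\min(\widehat P(B_h),\tau)$ and $\min(P(B_h),\tau)$ differ by at most $\tau/(8M)$. Since $\tau_M=\tau/2$, this completes (a). Consecutive $\tau_s$ differ by $\tau/(2M)$, so we also obtain
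$$\widehat P(B_h)\ge\tau_{s-1}\ \Rightarrow\ F(1.02\delta_h)>\tau_s, \tag{10}$$
$$F(0.98\delta_h)\ge\tau_s\ \Rightarrow\ \widehat P(B_h)\ge\tau_{s+1}. \tag{11}$$

*Part (b).* A promising level has $j\le1-\epsilon$ and mass at least $\tau$. By the Chernoff bound, it becomes a row outside a negligible event. The sets $\{r(p,\cdot)\ge\theta_j\}$, $p\in\mathcal P$, are nested by (1), so one of them equals $\{r^*\ge\theta_j\}$. For that price $F(0)\ge\tau_0$, and (11) shows that it is a hit.

*Part (c).* If row $j$ has a hit, (10) gives $P(X_j)>\tau_2$. For $s\ge2$ there is therefore a real $u_{j,s}$ with
$$P(X_j\cap\{g^*>u_{j,s}\})\le\tau_s\le P(X_j\cap\{g^*\ge u_{j,s}\}).$$
Fix $p$ and put $\phi_s=\theta_j-r_{j,s}(p)$. By (1), $F(\phi_s)\ge\tau_s$, and $F(c)>\tau_s$ implies $\phi_s\le c$.

If $D_{s-1}=\delta_h$ with $h\ge1$, then (10) gives $\phi_s\le1.02\delta_h$. For $h=0$ this bound is trivial. If $D_{s+1}=\delta_h>\epsilon/4$, then $h<H$ and $\widehat P(B_{h+1})<\tau_{s+1}$. By (11), $F(0.98\delta_{h+1})<\tau_s$, so $\phi_s>0.98\delta_{h+1}>0.93\delta_h$. □

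### B.2. Proof of Lemma 6.3

Suppose that such $a,c$ exist, and write $r_i=r_{i,s}$ and $r_j=r_{j,s}$. Let $\omega=0.051\epsilon$, so that $\omega\le0.21\min(a,c)$. Lemma 6.2(c) and stability give the following bounds.

| | $z$ | $p$ | $q$ | $z'$ |
|---|---|---|---|---|
| $r_i$ | $\le\theta_i-0.93a$ | $\ge\theta_i-\omega$ | $\le\theta_i-0.93c$ | $\ge\theta_i-1.02c$ |
| $r_j$ | $\ge\theta_j-1.02a$ | $\le\theta_j-0.93\max(a,c)$ | $\ge\theta_j-\omega$ | $\le\theta_j-0.93c$ |

Demand is nonincreasing in price and $\epsilon\le\theta_j$, so $r_j(p)\ge0.9\,r_j(q)\ge0.85\,\theta_j$. Hence $\max(a,c)\le\theta_j/6\le\theta_i/3$, and every bound in the table is positive. Multiplying the bounds yields
$$r_j(z)r_i(p)-r_j(p)r_i(z)\ge a\,(0.72\theta_j-0.09\theta_i-0.66a)>0,$$
$$r_j(q)r_i(p)-r_j(p)r_i(q)>0,$$
$$r_j(q)r_i(z')-r_j(z')r_i(q)\ge c\,(0.72\theta_i-0.09\theta_j-0.66c)>0.$$

Moreover, $r_j(q)\ge\theta_i-\omega>r_i(q)$. By (1), $u=u_{i,s}$ is smaller than $u'=u_{j,s}$. The three inequalities say that $W_{u,u'}$ has signs $-,+,-$ on $(z,p)$, $(p,q)$, $(q,z')$.

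The first of these signs gives
$$\Psi_{u'}(p)\Psi_u(z)<\Psi_{u'}(z)\Psi_u(p)\le\Psi_{u'}(z)\Psi_{u'}(p).$$
Thus $W_{u,u'}(0,z)=\Psi_{u'}(z)-\Psi_u(z)>0$. The prices $0<z<p<q<z'$ exhibit three sign changes, contrary to $m\le2$. □

### B.3. Proof of Lemma 6.4

*Number of batches.* If $a_{j,J}>b_{j,J}$, then $b_{j,J}<b_{j,J'}$ for every interval $J'$ that row $j$ holds to the left of $J$. Since $D_s$ takes at most $L$ values, this happens for at most $L$ intervals at each depth. The same holds on the right.

A row starts with at most $L$ bands and gains at most $2L$ intervals at each of at most $L$ depths. So it never holds more than $L^3$ intervals, and $|Z_j|\le L^3N$. Outside a negligible event, Step 2 always assigns it at most $2Q$ queries per interval. Over the $L$ descents, every step can therefore be carried out in $L^{O(1)}Q$ batches, for a total of $L^{O(1)}K/w$.

*Progress of one descent.* Let $Y$ be the set of all hits, queried or not, in the rows that are unsettled at the start of the descent. Suppose that $|Y|\ge w/2$. A hit is *lost* at a depth if its row stops holding an interval that contains its price, and is still unsettled at the end of that depth. If a hit is never lost, its row ends up settled, by Step 1 at the latest.

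Fix a depth and condition on the earlier ones. Let $Y_J$ be the set of hits $(j,p)$ such that $j$ holds $J$ and $p\in J$. We bound the expected losses in Steps 2 and 6.

*Losses in Step 2.* The number of hits drawn for $J$ is binomial with mean $Q|Y_J|/|J|$. The intervals at one depth are disjoint, so those with mean below $6N$ contain at most $6NK/Q\le6w/L^2$ hits in total. By Chebyshev's inequality, any other interval is released with probability at most $1/N$.

Now condition on which draws are hits. The samples of the surviving intervals are then independent, and those of $J$ are i.i.d. uniform on $Y_J$. Fix a surviving $J$.

*Conflicts are rare.* Call a hit in $Y_J$ *exposed* if its row receives a class $(a,c,\cdot)$ at $J$ with $a,c>\epsilon/4$. Only exposed hits can be lost in Step 6, since every other holder keeps both halves or is settled.

Draw $(i,p)$ and $(j,q)$ uniformly from $Y_J$, independently of each other and of the algorithm. They *conflict* if they are exposed, their rows have the same class, $i\le j$, $p$ is in the left half of $J$, and $q$ is in the right half. We claim that
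$$\mathbb P(\text{conflict})\le5/N. \tag{12}$$
Consider the following events.

1. $D_s(j,p)<b_{j,J}$.
2. $D_s(i,q)<b_{i,J}$.
3. Some $z\in Z_j$ to the left of $J$ has $D_s(i,z)<a_{i,J}$.
4. Some $z'\in Z_i$ to the right of $J$ has $D_s(j,z')<c_{j,J}$.
5. Row $i$ or row $j$ is unstable at $s$ at some price in $Z_{i,J}\cup Z_{j,J}\cup\{p,q\}$.

Given $j$ and $s$, the price $p$ and the $N$ prices of sample I are i.i.d. Event 1 requires $p$ to be the strict minimizer of $D_s(j,\cdot)$ among them, so its probability is at most $1/(N+1)$. Event 2 is symmetric.

Given $i$, $s$ and sample I of every interval, the row $j$ and the $N$ rows of sample II are i.i.d. Event 3 requires $j$ to be the strict minimizer among them of
$$j'\mapsto\min\{D_s(i,z):z\in Z_{j'},\ z\text{ to the left of }J\}.$$
Its probability is thus at most $1/(N+1)$. Event 4 is symmetric.

Event 5 concerns at most $4L^3N^2$ pairs, all chosen independently of $s$. By monotonicity, each pair is unstable for at most $2L$ values of $s$. So its probability is at most $8L^4N^2/(M-2)\le1/N$.

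Suppose that a conflict occurs, with class $(a,c,\cdot)$, but none of the five events does. Let $z\in Z_{j,J}$ attain $a_{j,J}=a$. Either $z\in Z_j$ or $z\in Z_{i,J}$, and in both cases $D_s(i,z)\ge a_{i,J}=a$. Likewise, a price $z'$ that attains $c_{i,J}=c$ has $D_s(j,z')\ge c$. Since both rows have a class,
$$D_s(j,p)\ge b_{j,J}\ge\max(a,c),\qquad D_s(i,q)\ge b_{i,J}\ge\max(a,c).$$
The common class gives $\theta_j\le2\theta_i$, and the common band gives $p\ge0.9q$. This contradicts Lemma 6.3 and proves (12).

*Losses in Step 6.* Classes do not depend on sample III. For a row $j$ with a class, let $\alpha_j$ and $\beta_j$ be the fractions of $Y_J$ that would contribute to its left and right counts. Put $\sigma=L^{-5}$. An exposed hit $(j,q)$ in the right half falls into one of three cases.

- Suppose $\beta_j\le\sigma$. In each class such hits form a fraction at most $\sigma$ of $Y_J$, because all of them are counted by $\beta_{j_0}$ for the smallest row $j_0$ among them. There are at most $L^3$ classes.
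- Suppose $\alpha_j>\sigma/2$. By (12) and Markov's inequality, the expected fraction of such hits is at most $10/(N\sigma)$.
- Otherwise $\beta_j-\alpha_j>\sigma/2$. By Chebyshev's inequality, the row keeps the left half with probability at most $4/(N\sigma^2)$.

These three bounds sum to at most $6/L^2$. Hits in the left half are handled symmetrically.

*Conclusion.* The expected loss at one depth is at most $(13|Y|+6w)/L^2\le25|Y|/L^2$. Over the whole descent it is at most $25|Y|/L\le|Y|/2$. Thus the expectation of $|Y|\,\mathbb 1\{|Y|\ge w/2\}$ at least halves with each descent. Initially $|Y|\le33K^2$, so after $L$ descents $|Y|<w/2$, except with probability $33K^22^{-L}$. Every promising row has a hit, and the lemma follows. □

### B.4. Proof of Theorem 6.5

*Part (a).* Use the grid $\mathcal P$ with $K=\lceil\min\{T^{1/4},(T/d)^{1/3}\}\rceil$. Let $\Pi$ consist of the policies $\psi\circ g$, where $g\in\mathcal G$ and $\psi:\mathbb R\to\mathcal P$ is constant on each of at most $K+1$ intervals.

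The best grid revenue is nondecreasing in the index. On the interval where it lies in $[i/K,(i+1)/K)$, a single price earns at least $i/K$ throughout, because the sets $\{u:p\Psi_u(p)\ge i/K\}$ are nested. So some $\pi^*\in\Pi$ loses at most $2/K$ per round.

The class $\Pi$ has $\exp\{O((K+d)\log T)\}$ patterns on $O(T)$ contexts. Following Beygelzimer et al. (2011), observe the first $n=\lceil\sqrt{(K+d)T}\rceil$ contexts and keep one policy per pattern. By Lemma B.1, with probability at least $1-1/T$, the representative of $\pi^*$ differs from it on a set of mass $\widetilde O((K+d)/n)$.

Then run EXP4, whose expected regret against $n_0$ policies with $K$ actions is $O(\sqrt{KT\log n_0})$ (Auer et al., 2002). The total regret is $\widetilde O(\sqrt{K(K+d)T}+T/K)$, which gives (a).

*Part (b).* Use (6) with uniform contexts and independent uniform peak positions, and suppose that $nK^3\ge T$. Fix a context $x$ and all other peaks. Let $\mathbb P_k$ be the law of the interaction when $k_x=k$, and let $\mathbb P_0$ be the law with no peak at $x$.

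The two laws differ only when a price in $I_k$ is offered at $x$. Each such offer contributes at most $(2\kappa)^2/0.16=25\kappa^2$ to the Kullback–Leibler divergence. Hence
$$\sum_k\mathrm{KL}(\mathbb P_0\|\mathbb P_k)\le25\kappa^2T/n.$$
Since $x_t$ is independent of the past, Pinsker's and Jensen's inequalities give, for every $t$,
$$\frac1K\sum_k\mathbb P_k(p_t\in I_k\mid x_t=x)\le\frac1K+\sqrt{\frac{25\kappa^2T}{2nK}}\le\frac14+\frac1{\sqrt{32}}<\frac12.$$
Missing the peak costs at least $\kappa$, so the average regret is at least $\kappa T/2=T/(40K)$.

For $m=0$, take $n=1$ and $K=4\lceil T^{1/3}\rceil$. For $m=3$, take $n=K=4\lceil T^{1/4}\rceil$, which Appendix A shows to be admissible.

*Part (c).* Let $x$ be uniform on $\{-1,1\}^n$ with $n=4^d$, and let $\mathcal G$ be the coordinate functions. Put $K=16\lceil(T/d)^{1/3}\rceil$. Instance $(k,i)$ has index $x^{(i)}$ and revenue vector
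$$\rho_{k'}(x)=\tfrac14+\kappa\,x^{(i)}\,\mathbb 1\{k'=k\}.$$
It has two ordered demand curves whose ratio differs from one on a single cell, so $m\le1$.

Let $\mathbb P_0$ correspond to $\rho\equiv\frac14$, and let $N_k$ count the offers in $I_k$. Choose $k$ with $\mathbb E_0N_k\le T/K$ and put $n_*=\lceil4T/K\rceil$. Then $\mathbb P_0(N_k\ge n_*)\le\frac14$.

Stop the interaction at the $n_*$-th offer in $I_k$, or at $T$. The likelihood ratio of instance $(k,i)$ to $\mathbb P_0$ satisfies
$$\Lambda_{i,t}=\Lambda_{i,t-1}\big(1+x_t^{(i)}\xi_t\big).$$
Here $\xi_t=\frac{\kappa}{q_k}\cdot\frac{y_t-\mu}{\mu(1-\mu)}$, with $\mu=1/(4q_k)$, at offers in $I_k$ up to the stopping time, and $\xi_t=0$ otherwise. Under $\mathbb P_0$, given the past, $x_t$ and $p_t$, the variable $\xi_t$ has mean zero and variance at most $25\kappa^2$. At most $n_*$ of these variables are nonzero, so $\mathbb E_0\Lambda_{i,t}^2\le\exp(25\kappa^2n_*)\le e^{d/3}$.

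The average $\bar\Lambda_t=n^{-1}\sum_i\Lambda_{i,t}$ is a martingale with increments $\xi_tn^{-1}\sum_i\Lambda_{i,t-1}x_t^{(i)}$. First bound the conditional variance of $\xi_t$, and then average over the independent coordinates of $x_t$. This gives
$$\mathbb E_0(\bar\Lambda_T-1)^2\le25\kappa^2\,T\,e^{d/3}4^{-d}\le25\kappa^2\le2^{-12},$$
because $d\ge\log T$.

The stopped law under a uniformly random $i$ is therefore within $1/128$ of $\mathbb P_0$ in total variation. Under this mixture, $\mathbb P(N_k\ge n_*)\le\frac14+\frac1{128}$. Since $N_k<n_*$ implies $N_k\le T/4$, we get $\mathbb EN_k\le0.45T$.

The optimal revenue averages $\frac14+\frac\kappa2$ per round, while the seller's expected revenue in round $t$ is at most $\frac14+\kappa\mathbb 1\{p_t\in I_k\}$. The average regret is thus at least $\kappa T/20\ge cd^{1/3}T^{2/3}$. □
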